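# On biconjugate maps of set-valued and nonconvex vector functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R^m$ be ordered by a nonzero closed convex pointed cone $C$. Tan and Tinh proved a Fenchel–Moreau theorem for convex vector functions on $R^n$. We consider set-valued maps $F:R^n\rightrightarrows R^m$, not necessarily convex, whose convex hull has values bounded below, and we determine when
$$F^{**}(x)=\operatorname{Sup}\operatorname{Inf}(\operatorname{co}F)(x)$$
on the relative interior of $D=\operatorname{co}(\operatorname{dom}F)$. The formula holds if and only if it holds for the restriction of $\operatorname{co}F$ to one maximal affine subset of $\operatorname{ri}D$. In particular, it holds for every cone when $D$ contains no line. When $D$ contains a line, it holds for all such maps exactly when $C$ is simplicial, and for all approximately convex functions exactly when $C$ is polyhedral. An application to conjugate duality is given.

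*Key words and phrases.* Fenchel–Moreau theorem, set-valued map, Pareto-supremum, biconjugate map, approximately convex function, polyhedral cone.

## 1. Introduction

The scalar Fenchel–Moreau theorem identifies the biconjugate of any function having an affine minorant with its closed convex hull. The vector versions closest to our subject fall into three groups:

- (i) theorems for convex operators with values in an order complete space [3], [4], [5], [6];
- (ii) theorems for set-valued maps in which the elementary minorants have half-spaces as values [7], [8];
- (iii) theorems for a closed convex pointed cone in $R^m$, with linear maps as dual variables [1], [2].

In (i) a lattice structure is available, and in (ii) each scalarization is treated separately. In (iii) the scalar minorants must be assembled into one affine map without the help of a lattice structure.

The conjugation in (iii) is due to Tan and Tinh. Their main theorem [1, Theorem 3.17] states that a convex function $f:D\to R^m$ satisfies $f^{**}(x)=f(x)$ at each $x\in D$ such that
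$$f(x)=\lim_{t\uparrow1}f(tx+(1-t)x_0)\quad\text{for some }x_0\in\operatorname{ri}D.\tag{H}$$
They also treat convex set-valued maps all of whose values have an ideal infimum [1, Corollary 3.18], a case which reduces to the single-valued one. Tinh and Kim [2] later characterized the functions with $f=f^{**}$ as the closed convex ones. The method of [1] is to use subgradients, which need not exist for nonconvex or genuinely set-valued maps.

We remove the assumptions of convexity and single-valuedness, and study the formula in the abstract for maps whose convex hull has values bounded below. We show that its validity is decided on a single maximal affine subset $M$ of $\operatorname{ri}D$ (Theorem 3.5). For cones with nonempty interior we give a necessary and sufficient condition in terms of slopes (Proposition 3.4). If the cone is also polyhedral, this condition becomes a system of inequalities between recession functions (Theorem 3.6).

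Our extension of the Tan–Tinh theorem is Theorem 3.7. It requires an infimum only on $M$ and only up to a bounded error. This approximate infimum must be convex unless $C$ is polyhedral. If $D$ contains no line, the requirement is automatically met. Theorem 4.4 shows that the restrictions on the cone and on the domain are exact.

Section 2 contains a lemma on lower bounds and extreme functionals. The results on biconjugate maps are proved in Section 3, and their sharpness in Section 4. In Section 5 we supplement the weak duality theorem of [1] with a theorem on the absence of a duality gap.

## 2. Bounds and extreme functionals

Throughout, $C\ne\{0\}$ is a closed convex pointed cone in $R^m$, $C'$ is its dual cone, and $y\preceq y'$ means $y'-y\in C$. The cone is *simplicial* if it is generated by linearly independent vectors. Standard facts of scalar convex analysis are taken from [9].

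For a nonempty set $S\subseteq R^m$, let $\operatorname{Ub}S$ and $\operatorname{Lb}S$ be its sets of upper and lower bounds. Following [1], $\operatorname{Sup}S$ is the set of minimal points of $\operatorname{Ub}S$, and $\operatorname{Inf}S$ is the set of maximal points of $\operatorname{Lb}S$. A least upper bound and a greatest lower bound, when they exist, are written $\operatorname{ISup}S$ and $\operatorname{IInf}S$. By [1, Remark 2.18],
$$\operatorname{Ub}S=\operatorname{Sup}S+C,\qquad \operatorname{Lb}S=\operatorname{Inf}S-C.\tag{1}$$
If $S$ is bounded below, we put
$$\widehat S=\operatorname{Ub}(\operatorname{Lb}S)=\operatorname{Sup}\operatorname{Inf}S+C .$$
This is the intersection of all translates of $C$ containing $S$, that is, the Dedekind–MacNeille closure of $S$.

Suppose that $\operatorname{int}C\neq\emptyset$, and fix $e\in\operatorname{int}C$. The set $B=\{\xi\in C':\xi(e)=1\}$ is compact and convex. Its set $E$ of extreme points is a $G_\delta$ in $B$, hence a Baire space. A property holds for *almost all* $\eta$ if it holds on a residual subset of $E$. Countably many such properties hold simultaneously for almost all $\eta$. Since $B=\operatorname{co}E$, we have $y\in C$ if and only if $\eta(y)\ge0$ for almost all $\eta$. If $C$ is polyhedral, then $E$ is finite and "almost all" means "all".

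The next lemma uses the classical argument on envelopes at extreme points [10, Chapter I, §4]. For related descriptions of the order and of sets of lower bounds, see [11], [12].

**Lemma 2.1.** *Let $\operatorname{int}C\ne\emptyset$, and let $S\subseteq R^m$ be nonempty.*

i) *If $S$ is bounded below, then $\sup\eta(\operatorname{Lb}S)=\inf\eta(S)$ for almost all $\eta$.*

ii) *If $S$ is bounded above, then $\inf\eta(\operatorname{Ub}S)=\sup\eta(S)$ for almost all $\eta$.*

iii) *If $S$ is bounded below, then $y\in\widehat S$ if and only if $\eta(y)\ge\inf\eta(S)$ for almost all $\eta$.*

*Proof.* i) The function $h(\xi)=\inf\xi(S)$ is finite and upper semicontinuous on $B$, and has a lower bound $\beta\in R$. Its restriction to $E$ is therefore continuous at almost all points. Let $\eta$ be such a point, and let $\alpha<h(\eta)$ and $\delta>0$. Choose a relatively open neighbourhood $U$ of $\eta$ in $B$ such that $h>\alpha$ on $U\cap E$. The set
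$$Q=\operatorname{co}\big((B\times\{\alpha\})\cup((B\setminus U)\times\{\beta\})\big)$$
is compact. Because $\eta$ is extreme, the only point of $Q$ over $\eta$ is $(\eta,\alpha)$.

Separate $(\eta,\alpha-\delta)$ strictly from $Q+(\{0\}\times R_+)$. The separating hyperplane is not vertical, and every affine function on $B$ has the form $\xi\mapsto\xi(b)$. We obtain $b\in R^m$ with
$$\xi(b)\le\alpha\ \text{ on }B,\qquad \xi(b)\le\beta\ \text{ on }B\setminus U,\qquad \eta(b)>\alpha-\delta.$$
Thus $\xi(b)\le h(\xi)$ on $E$, which means $b\in\operatorname{Lb}S$. Hence $\sup\eta(\operatorname{Lb}S)\ge h(\eta)$. The opposite inequality is clear.

Assertion ii) is i) applied to $-S$. Assertion iii) follows from i), since $y\in\widehat S$ if and only if $\eta(y)\ge\sup\eta(\operatorname{Lb}S)$ for almost all $\eta$. ∎

## 3. Biconjugate maps

Let $F:R^n\rightrightarrows R^m$ have nonempty domain. It is called convex, or closed, if $\operatorname{epi}F=\{(x,y):y\in F(x)+C\}$ is so. A function is regarded as a map with empty values outside its domain. For linear $A:R^n\to R^m$, the definitions of [1] are
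$$F^*(A)=\operatorname{Sup}\bigcup_x\,[Ax-F(x)],\qquad F^{**}(x)=\operatorname{Sup}\bigcup_A\,[Ax-F^*(A)],$$
where the second requires $\operatorname{dom}F^*\ne\emptyset$.

Let $\mathcal M(F)$ be the set of *affine minorants* of $F$, that is, of affine maps $\ell$ with $\ell(x)\preceq y$ whenever $y\in F(x)$. By (1), $\operatorname{dom}F^*$ consists of the linear parts of these maps, and
$$F^{**}(x)+C=\operatorname{Ub}\{\ell(x):\ell\in\mathcal M(F)\}.\tag{2}$$
The set $F^{**}(x)$ consists of the minimal points of (2).

We write $G=\operatorname{co}F$ for the map whose graph is $\operatorname{co}(\operatorname{epi}F)$, and $D=\operatorname{dom}G=\operatorname{co}(\operatorname{dom}F)$. Then $G(x)+C=G(x)$ and $\mathcal M(G)=\mathcal M(F)$.

We call $F$ *proper* if $G(x_0)$ is bounded below for some $x_0\in\operatorname{ri}D$. In that case $G(x)$ is bounded below for every $x\in D$. Indeed, $x_0=tx+(1-t)x'$ for some $x'\in D$ and $0<t<1$, and
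$$tG(x)+(1-t)G(x')\subseteq G(x_0).\tag{3}$$
A map with an affine minorant is proper.

Let $L$ be the lineality space of $\operatorname{cl}D$. A *maximal flat* is a set $M=x_0+L$ with $x_0\in\operatorname{ri}D$. It lies in $\operatorname{ri}D$, and it is a point exactly when $D$ contains no line. We regard $G|_M$ as a map on $M\cong R^{\dim L}$.

**Definition 3.1.** The map $F$ is *regular* if $\operatorname{dom}F^*\neq\emptyset$ and
$$F^{**}(x)=\operatorname{Sup}\operatorname{Inf}G(x)\qquad(x\in\operatorname{ri}D).$$

The equality is equivalent to $F^{**}(x)+C=\widehat{G(x)}$. The inclusion $\supseteq$ always holds by (2). Clearly $F$ is regular if and only if $G$ is. Regularity determines the biconjugate on all of $R^n$, as follows.

**Proposition 3.2.** *If $F$ is regular, then*
$$\operatorname{epi}F^{**}=\operatorname{cl}\{(x,y):x\in\operatorname{ri}D,\ y\in\widehat{G(x)}\}.$$

*Proof.* By (2), $\operatorname{epi}F^{**}$ is closed and convex. If $x\notin\operatorname{cl}D$, choose a real affine function $a$ with $a\le0$ on $D$ and $a(x)>0$. For $\ell\in\mathcal M(F)$ and $c\in C\setminus\{0\}$, the maps $\ell+ta(\cdot)c$, $t\geq0$, belong to $\mathcal M(F)$. Their values at $x$ have no upper bound, because $C$ is closed and pointed. Hence $\operatorname{dom}F^{**}\subseteq\operatorname{cl}D$.

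Joining any point of $\operatorname{epi}F^{**}$ to one lying over $\operatorname{ri}D$, we see that $\operatorname{epi}F^{**}$ is the closure of its part over $\operatorname{ri}D$. ∎

The next lemma allows us to assume that $\operatorname{int}C\ne\emptyset$.

**Lemma 3.3.** *Let $F$ be proper, and let $Y$ be the linear span of $C$. There is an affine map $h$ such that $G-h$ takes its values in $Y$. The map $G$ is regular if and only if $G-h$ is regular as a map into $Y$. The same is true of their restrictions to a maximal flat.*

*Proof.* Each $G(x)$, $x\in D$, is bounded below and so lies in one coset of $Y$. The resulting function $D\to R^m/Y$ has convex graph and is therefore affine. Extend it to $R^n$ and lift it to an affine map $h$. Subtracting $h$ does not affect regularity.

All upper and lower bounds of a nonempty subset of $Y$ lie in $Y$. In particular, affine minorants of $G-h$ are $Y$-valued on $D$, and composing them with a projection onto $Y$ does not change them on $D$. The assertions now follow from (2). ∎

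When $F$ is proper and $\operatorname{int}C\ne\emptyset$, we put, for $\eta\in E$,
$$\varphi_\eta(x)=\inf\eta(G(x)),\qquad K_\eta=\operatorname{dom}\varphi_\eta^*,\qquad P_\eta=\{\eta A:A\in\operatorname{dom}F^*\}.$$
The function $\varphi_\eta$ is proper and convex with domain $D$. The sets $P_\eta\subseteq K_\eta$ are convex, and $K_\eta\neq\emptyset$.

**Proposition 3.4.** *Let $F$ be proper and $\operatorname{int}C\ne\emptyset$. Then $F$ is regular if and only if $P_\eta$ is dense in $K_\eta$ for almost all $\eta$.*

*Proof.* Assume the density condition. Then $\operatorname{dom}F^*\ne\emptyset$; let $(A_k)$ be a dense sequence in it. Fix $x\in\operatorname{ri}D$ and $y\in F^{**}(x)+C$, and put
$$S_k=\{y'-A_kx':x'\in D,\ y'\in G(x')\}.$$
The lower bounds of $S_k$ are the vectors $b$ with $A_k+b\in\mathcal M(F)$. Hence $y-A_kx\in\widehat{S_k}$. By Lemma 2.1, for almost all $\eta$,
$$\eta(y)\ge\eta A_kx-\varphi_\eta^*(\eta A_k)\qquad\text{for all }k.$$
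For almost all $\eta$, the functionals $\eta A_k$ are also dense in $K_\eta$. The function $\varphi^*_\eta$ is continuous on $\operatorname{ri}K_\eta$, and the supremum defining $\varphi_\eta^{**}$ may be restricted to that set. Therefore $\eta(y)\ge\varphi_\eta^{**}(x)=\varphi_\eta(x)$ for almost all $\eta$. Lemma 2.1 gives $y\in\widehat{G(x)}$.

Conversely, let $F$ be regular, and set $\psi_\eta=\sup\{\eta\ell:\ell\in\mathcal M(F)\}$. This is a closed proper convex function with $\psi_\eta\le\varphi_\eta$. Let $(x_j)$ be dense in $\operatorname{ri}D$. By regularity and Lemma 2.1, for almost all $\eta$ and all $j$,
$$\psi_\eta(x_j)=\inf\eta\big(\widehat{G(x_j)}\big)\ge\sup\eta(\operatorname{Lb}G(x_j))=\varphi_\eta(x_j).$$
For such $\eta$, continuity gives $\psi_\eta=\varphi_\eta$ on $\operatorname{ri}D$. The minorants $\ell+ta(\cdot)e$ from the proof of Proposition 3.2 show that $\psi_\eta=+\infty$ outside $\operatorname{cl}D$. Thus $\psi_\eta=\operatorname{cl}\varphi_\eta$.

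On the other hand, $\psi_\eta$ is the conjugate of the proper convex function
$$\chi(\lambda)=\inf\{-\eta(b):A+b\in\mathcal M(F),\ \eta A=\lambda\},$$
whose domain is $P_\eta$. Hence $\varphi_\eta^*=\operatorname{cl}\chi$, and $K_\eta\subseteq\operatorname{cl}P_\eta$. ∎

**Theorem 3.5.** *Let $F$ have nonempty domain, and let $M$ be any maximal flat. Then $F$ is regular if and only if $(\operatorname{co}F)|_M$ is regular.*

*Proof.* Either condition implies that $F$ is proper. By Lemma 3.3 and a translation, we may assume that $\operatorname{int}C\neq\emptyset$ and $M=L$. Let $z$ be the orthogonal projection onto $L^\perp$.

*Step 1: reduction to the case where $z(D)$ is bounded.* The closed convex set $z(\operatorname{cl}D)=L^\perp\cap\operatorname{cl}D$ contains $0$ and contains no line. Its polar in $L^\perp$ therefore contains a closed ball, say with centre $-2a$ and radius $\rho>0$. Regarding $a$ as a linear functional vanishing on $L$, we get
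$$1+a(x)\ge\tfrac12\big(1+\rho\|z(x)\|\big)\qquad(x\in D).$$
Define
$$x'=\frac{x}{1+a(x)},\qquad G'(x')=\frac{G(x)}{1+a(x)}\qquad(x\in D).$$
The graph of $G'$ is a projective image of the graph of $G$, so it is convex. The map $x\mapsto x'$ carries $\operatorname{ri}D$ onto $\operatorname{ri}D'$, where $D'=\operatorname{dom}G'$. The identity
$$\frac{Ax+b}{1+a(x)}=Ax'+(1-a(x'))b$$
gives a bijection between $\mathcal M(G)$ and $\mathcal M(G')$. Since $\operatorname{Ub}$ and $\operatorname{Lb}$ commute with multiplication by positive numbers, $G$ is regular if and only if $G'$ is. Moreover, $G'=G$ on $L$, and $z(D')$ is bounded. We replace $G$ by $G'$.

*Step 2: extension of slopes from $L$.* We claim that
$$A\in\operatorname{dom}G^*\iff A|_L\in\operatorname{dom}(G|_L)^*.\tag{4}$$
Only the implication from right to left needs proof. Let $A+b$ minorize $G$ on $L$. Choose a polytope $\Delta\subseteq D$ which is a neighbourhood of $0$ in the linear span of $D$. Pick a point of $G(v)$ for each vertex $v$ of $\Delta$, and let $y_0$ be a common upper bound of these points. Then $y_0\in G(u)$ for all $u\in\Delta$. Choose $\theta>0$ with $-\theta z(D)\subseteq\Delta$.

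For $x\in D$ and $y\in G(x)$, put $u=-\theta z(x)$. The point $(\theta x+u)/(1+\theta)$ lies in $L$, and the value of $G$ there contains $(\theta y+y_0)/(1+\theta)$. Consequently,
$$y-Ax\succeq\theta^{-1}\big(Au+(1+\theta)b-y_0\big).$$
The right side ranges over a bounded set, which has a lower bound because $\operatorname{int}C\ne\emptyset$. This proves (4).

*Step 3: comparison of the density conditions.* Let $K_\eta^L$ and $P_\eta^L$ be the sets associated with $G|_L$. Applying Step 2 to the map $x\mapsto\eta(G(x))$ and the cone $R_+$, we obtain
$$K_\eta=\{\lambda:\lambda|_L\in K^L_\eta\}.$$
We also have
$$P_\eta=\{\lambda:\lambda|_L\in P^L_\eta\}.$$
Indeed, suppose that $\lambda|_L=\eta A_0$ with $A_0\in\operatorname{dom}(G|_L)^*$. Then $Ax=A_0(x-z(x))+\lambda(z(x))e$ satisfies $\eta A=\lambda$, and $A\in\operatorname{dom}G^*$ by (4). The other inclusion is clear.

Thus $P_\eta$ is dense in $K_\eta$ if and only if $P^L_\eta$ is dense in $K^L_\eta$. Proposition 3.4 finishes the proof. ∎

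For polyhedral cones, regularity can be tested without computing any conjugate.

**Theorem 3.6.** *Let $C$ be polyhedral with nonempty interior, and write $E=\{\eta_1,\dots,\eta_k\}$. Let $F$ be proper, let $x_0\in\operatorname{ri}D$, and put*
$$\sigma_i(v)=\lim_{t\to\infty}\frac{\varphi_{\eta_i}(x_0+tv)}{t}\in(-\infty,+\infty]\qquad(v\in L).$$
*Then $F$ is regular if and only if*
$$\sigma_j(-v_j)\le\sum_{i\ne j}\sigma_i(v_i)\qquad(j=1,\dots,k)\tag{5}$$
*for all $v_1,\dots,v_k\in L$ satisfying*
$$\sum_{i=1}^k\eta_i(y)v_i=0\qquad\text{for every }y\in R^m.\tag{6}$$

*Proof.* By Theorem 3.5, we may assume that $D=L=R^d$. Write $K_i,P_i$ for $K_{\eta_i},P_{\eta_i}$. Then $\sigma_i$ is the support function of $K_i$ [9, Theorem 13.3]. Since $E$ is finite,
$$\operatorname{dom}F^*=\{A:\eta_iA\in K_i\text{ for all }i\}.$$
Condition (6) is equivalent to $\sum_i\eta_iAv_i=0$ for every linear map $A$.

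Under (6), each $A\in\operatorname{dom}F^*$ satisfies
$$\eta_jA(-v_j)=\sum_{i\ne j}\eta_iAv_i\le\sum_{i\neq j}\sigma_i(v_i).$$
If $F$ is regular, then $P_j$ is dense in $K_j$, and taking the supremum over $A$ gives (5).

Conversely, assume that (6) implies (5). Fix $j$ and $\lambda\in\operatorname{ri}K_j$. By Proposition 3.4 it suffices to show that $\lambda\in P_j$. If this fails, the subspace $\{(\eta_iA)_i:A\text{ linear}\}$ is disjoint from
$$K=K_1\times\dots\times K_{j-1}\times\{\lambda\}\times K_{j+1}\times\dots\times K_k.$$
Proper separation yields a linear functional $\Lambda((\lambda_i)_i)=\sum_i\lambda_i(v_i)$ which vanishes on the subspace, is nonpositive on $K$, and is not identically zero on $K$. Thus (6) holds, and
$$\sigma_j(-v_j)\le\sum_{i\ne j}\sigma_i(v_i)\le\lambda(-v_j).$$
As $\lambda\in\operatorname{ri}K_j$, evaluation at $v_j$ is constant on $K_j$. Hence $s:=\sum_i\sigma_i(v_i)=\sup\Lambda(K)\le0$.

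Now (5), applied to each index, gives
$$0\le\sigma_i(v_i)+\sigma_i(-v_i)\le s\qquad(i=1,\dots,k).$$
So $s=0$, and evaluation at $v_i$ is constant on $K_i$ for every $i$. Then $\Lambda$ vanishes on $K$, a contradiction. ∎

We can now extend the theorem of Tan and Tinh.

**Theorem 3.7.** *Let $F:R^n\rightrightarrows R^m$ be proper, let $G=\operatorname{co}F$, and let $M$ be a maximal flat of $D=\operatorname{co}(\operatorname{dom}F)$. Suppose that there are $g:M\to R^m$ and $c\in C$ such that*
$$g(x)-c\in\operatorname{Lb}G(x),\qquad g(x)\in\widehat{G(x)}\qquad(x\in M).\tag{7}$$
*If $g$ is convex, or if $C$ is polyhedral, then $F$ has an affine minorant and*
$$F^{**}(x)=\operatorname{Sup}\operatorname{Inf}G(x)\qquad(x\in\operatorname{ri}D).$$
*In particular, this conclusion holds for a proper map $F$ in each of the following cases:*

i) *$D$ contains no line;*

ii) *$\operatorname{IInf}G(x)$ exists at every point of one maximal flat;*

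iii) *$C$ is simplicial.*

*Proof.* By Lemma 3.3 and Theorem 3.5, we may assume that $\operatorname{int}C\ne\emptyset$ and $D=M=R^d$. If $d=0$, the affine minorants are the lower bounds of the single value of $G$, and there is nothing to prove. Let $d\ge1$. For each fixed $x$, (7) and Lemma 2.1 give
$$\eta g(x)-\eta(c)\le\varphi_\eta(x)\le\eta g(x)\qquad\text{for almost all }\eta.\tag{8}$$

Suppose first that $g$ is convex. Both $\varphi_\eta$ and $\eta g$ are continuous. Using a countable dense set of points, we see that for almost all $\eta$ the inequalities (8) hold at every $x$. For these $\eta$ we have $K_\eta=\operatorname{dom}(\eta g)^*$.

A convex vector function has a subgradient at each relative interior point of its domain [13, Theorem 4.12], so $g$ is regular. Also $\operatorname{dom}g^*\subseteq\operatorname{dom}G^*$, since $\ell\in\mathcal M(g)$ implies $\ell-c\in\mathcal M(G)$. Proposition 3.4, applied first to $g$ and then to $G$, shows that $G$ is regular.

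Suppose next that $C$ is polyhedral, and write $\varphi_i=\varphi_{\eta_i}$. Now (8) holds for all $i$ and all $x$. Given $v_1,\dots,v_k$ satisfying (6), consider the vector field
$$V(x)=\sum_i\varphi_i(x)v_i=\sum_i\big(\varphi_i(x)-\eta_ig(x)\big)v_i .$$
The first expression shows that $V$ is locally Lipschitz. The second shows that $\|V\|\le N$ on $R^d$ for some $N$. By the divergence theorem, the mean of $\operatorname{div}V$ over any translate of the cube $Q_r=[-r,r]^d$ has absolute value at most $dN/r$. Almost everywhere,
$$\varphi_j'(x;-v_j)=\sum_{i\ne j}\varphi_i'(x;v_i)-\operatorname{div}V(x)\le\sum_{i\ne j}\sigma_i(v_i)-\operatorname{div}V(x).$$
Therefore, for every $s\ge0$,
$$\frac1{(2r)^d}\int_{Q_r}\varphi_j'(x-sv_j;-v_j)\,dx\le\sum_{i\ne j}\sigma_i(v_i)+\frac{dN}{r}.$$
The integrand is bounded when $s=0$, and it increases to $\sigma_j(-v_j)$ as $s\to\infty$. Letting first $s\to\infty$ and then $r\to\infty$, we obtain (5). By Theorem 3.6, $G$ is regular.

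It remains to check the three special cases. In case i), $M=\{x_0\}$; take $g(x_0)\in G(x_0)$ and $c=g(x_0)-b$ with $b\in\operatorname{Lb}G(x_0)$. In case ii), take $c=0$ and $g=\operatorname{IInf}G|_M$, which is convex by [1, Lemma 3.7]. Case iii) is contained in ii): each $G(x)$ is bounded below in a coset of the span of $C$, where the order is coordinatewise. ∎

The first corollary describes the set-valued maps that are recovered by biconjugation.

**Corollary 3.8.** *Let $F$ have nonempty domain, and let $M$ be a maximal flat. Then $\operatorname{dom}F^*\neq\emptyset$ and $\operatorname{epi}F^{**}=\operatorname{epi}F$ if and only if*

i) *$F$ is convex and closed;*

ii) *for each $x\in\operatorname{dom}F$, the set $F(x)+C$ is the intersection of a nonempty family of translates of $C$;*

iii) *$F|_M$ is regular.*

*Condition* iii) *can be omitted if $\operatorname{dom}F$ contains no line.*

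*Proof.* If the epigraphs agree, then (2) gives i) and ii). Hence $\widehat{G(x)}=G(x)=F^{**}(x)+C$ on $D$. So $F$ is regular, and iii) follows from Theorem 3.5.

Conversely, i) and ii) imply that $F$ is proper and that $\widehat{G(x)}=F(x)+C$ on $D$. The map $F$ is regular by Theorem 3.5, or by Theorem 3.7 i) if its domain contains no line. Proposition 3.2 and i) give $\operatorname{epi}F^{**}=\operatorname{epi}F$. ∎

Let $D$ be convex and $c\in C$. A function $f:D\to R^m$ is *$c$-convex* if
$$f\Big(\sum t_ix_i\Big)\preceq\sum t_if(x_i)+c$$
for all finite convex combinations of points of $D$. It is *approximately convex* if it is $c$-convex for some $c\in C$. This is a vector form of the notion of Hyers and Ulam [14].

**Corollary 3.9.** *Let $f:D\to R^m$ be $c$-convex. Assume that $D$ contains no line, or that $C$ is polyhedral, or that $f$ is convex on one maximal flat. Then $f$ is regular, and*
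$$f(x)+C\subseteq f^{**}(x)+C\subseteq f(x)-c+C$$
*at every $x\in D$ satisfying* (H), *in particular at every $x\in\operatorname{ri}D$.*

*Proof.* We have $f(x)\in G(x)$ and $f(x)-c\in\operatorname{Lb}G(x)$ on $D$, so Theorem 3.7 applies with $g=f|_M$. The first inclusion follows from (2).

For the second, let $y\in f^{**}(x)+C$, and put $x_t=tx+(1-t)x_0$ with $x_0$ as in (H). Since $\operatorname{epi}f^{**}$ is convex and $x_t\in\operatorname{ri}D$ for $0<t<1$,
$$ty+(1-t)f(x_0)\in\widehat{G(x_t)}\subseteq f(x_t)-c+C.$$
Now let $t\uparrow1$. At a relative interior point, (H) holds with $x_0=x$. ∎

**Remark 3.10.** For $c=0$, Corollary 3.9 is [1, Theorem 3.17]. For convex $f$, Proposition 3.2 then gives $\operatorname{epi}f^{**}=\operatorname{cl}\operatorname{epi}f$, which contains the characterization in [2].

## 4. Sharpness of the assumptions

We begin with two examples. The first shows that condition iii) of Corollary 3.8 is needed even when affine minorants exist.

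**Example 4.1.** Identify $R^3$ with $\{y\in R^4:y_1+y_3=y_2+y_4\}$, and let $C$ consist of the nonnegative vectors of this space. The map
$$F(t)=\{y\in C:y_1\ge|t|\}=C\cap\big(|t|(1,0,-1,0)+C\big)\qquad(t\in R)$$
satisfies i) and ii) of Corollary 3.8. Its value at $t$ contains $|t|(1,1,0,0)$ and $|t|(1,0,0,1)$. Hence the components $\ell_2,\ell_3,\ell_4$ of any affine minorant $\ell$ are nonpositive on $R$, and so are constant. Then $\ell_1$ is constant too. It follows that $F^{**}(t)=\{0\}$ for all $t$, although $0\notin F(t)+C$ for $t\ne0$.

**Example 4.2.** Order the symmetric $2\times2$ matrices by the positive semidefinite cone, and put
$$f(t)=\begin{pmatrix}t^2&t\log|t|\\ t\log|t|&0\end{pmatrix},\qquad f(0)=0 .$$
The off-diagonal entry is the quasi-linear function familiar from [15]. We show that $f$ is approximately convex and has no affine minorant.

The function $q(s)=s^2+2s\log|s|$ is continuous, bounded below, and convex on each side of $[-1,0]$. If $N>\max_{[-1,0]}q$, then $\max(q,N)$ is convex and exceeds $q$ by at most $\kappa=N-\min q$.

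The quadratic form of $f(t)$ at $(\alpha,\beta)$ is convex in $t$ if $\alpha\beta=0$. Otherwise, the substitution $t=\beta s/\alpha$ turns it into $\beta^2q(s)$ plus a linear function. Hence $f$ is $c$-convex with $c=\operatorname{diag}(0,\kappa)$.

If $\ell$ were an affine minorant, then $\ell_{22}$ would be constant. The inequality $\det(f-\ell)\ge0$ would give $(t\log t-\ell_{12}(t))^2=O(t^2)$ as $t\to\infty$, which is impossible.

To obtain such a function for every nonpolyhedral cone, we need a geometric lemma. Its first step is a classical test for polyhedrality (compare [16]), whose proof we include.

**Lemma 4.3.** *If $C$ is not polyhedral, there exist $u\in C$, a point $w\in T:=\operatorname{cl}(C+Ru)$, and a closed set $Z$ disjoint from $C+Ru$, with the following property: if $2w=w_1+w_2$ with $w_1,w_2\in T$, then $w_1\in Z$ or $w_2\in Z$.*

*Proof.* We first show, by induction on the dimension of the space, that a closed convex cone $Q$ is polyhedral if $Q+Ru$ is closed for all $u\in Q$.

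Let $u\in Q\setminus\{0\}$. The image of $Q$ in the quotient by $Ru$ is closed. It inherits the hypothesis, because $Q+Ru+Ru'=Q+R(u+u')$ for $u'\in Q$. By induction, $Q+Ru$ has finitely many generators $g_1,\dots,g_r$, which can be scaled so that $u+g_i\in Q$. The polytope $\operatorname{co}\{u,u+g_1,\dots,u+g_r\}\subseteq Q$ is then a neighbourhood of $u$ in $Q$. Finitely many such polytopes cover the set of unit vectors of $Q$, and their vertices generate $Q$.

We can therefore choose $u\in C$ such that $S=C+Ru$ is not closed. Among the faces of $T=\operatorname{cl}S$ that are not contained in $S$, let $J$ have the least dimension. The relative boundary of $J$ is a union of smaller faces, so it lies in $S$. If $J\cap S$ were dense in $J$, it would also contain $\operatorname{ri}J$, and we would have $J\subseteq S$.

Hence there are $w\in J$ and a linear functional $\zeta$ with $\zeta(w)=1$ and $\zeta\le0$ on $J\cap S$. Put $Z=\{v\in J:\zeta(v)\ge1\}$. If $2w=w_1+w_2$ with $w_1,w_2\in T$, then both summands lie in the face $J$, and one of them lies in $Z$. ∎

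**Theorem 4.4.** *Let $D\subseteq R^n$ be nonempty and convex.*

i) *Every proper set-valued map with domain $D$ is regular if and only if $D$ contains no line or $C$ is simplicial.*

ii) *Every approximately convex function $f:D\to R^m$ is regular if and only if $D$ contains no line or $C$ is polyhedral.*

*When the respective condition fails, there is a counterexample without any affine minorant. It can be chosen convex in* i) *and continuous in* ii).

*Proof.* Sufficiency is contained in Theorem 3.7 and Corollary 3.9. For necessity, it is enough to construct counterexamples on $R$. We then compose them with a linear functional that is nonconstant on a line in $D$, and restrict to $D$. We may work in the span of $C$, and we fix an interior point $e$ of $C$ there.

i) We use the usual link between linear minorants and least upper bounds (compare [17]). By Yudin's theorem [18, Chapter 3], a closed pointed generating cone in finite dimensions defines a lattice order only if it is simplicial. So there are two vectors $p_1,p_2$ without a least upper bound. Put $U=\operatorname{Ub}\{p_1,p_2\}$ and
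$$F(t)=tU\ \ (t>0),\qquad F(0)=C,\qquad F(t)=t\operatorname{Lb}U\ \ (t<0).$$
The sets $U$ and $-\operatorname{Lb}U$ are convex and stable under addition of $C$, and $U-\operatorname{Lb}U\subseteq C$. Hence the graph of $F$ is a convex cone. As $F(0)=C$, the map is proper.

If $t\mapsto tA+b$ were an affine minorant, letting $t\to\pm\infty$ would give $A\in\operatorname{Lb}U$ and $A\succeq p_1,p_2$. Then $A$ would be the least upper bound of $p_1$ and $p_2$.

ii) Take $u,w,T,Z$ from Lemma 4.3. Since $w\in T$, for each $\delta>0$ we have $w+su+\delta e\in C$ for all large $s$.

Set $r_1=0$ and $r_2=1$. For $k=1,2,\dots$, first choose $s_k\ge k$ such that
$$w+\frac{s_k}4u+\frac1{r_{k+1}}e\in C.\tag{9}$$
Then choose $r_{k+2}\ge r_{k+1}+1$ such that
$$v+(s_1+\dots+s_k)u+\frac{k}{r_{k+2}}e\notin C\qquad(v\in Z,\ \|v\|\le k).\tag{10}$$
This is possible because the points $v+(s_1+\dots+s_k)u$ in question form a compact set disjoint from $C$. Define
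$$p(t)=\sum_{k\ge1}s_k\big((-1)^kt-r_k\big)_+,\qquad f(t)=|t|w+p(t)u,$$
where $\tau_+=\max(\tau,0)$. The sum is locally finite, so $p$ is convex and $f$ is continuous.

*The function $f$ is $4e$-convex.* Let $\xi\in B$, and put $\alpha=-\xi(w)$ and $\beta=\xi(u)\geq0$. If $\alpha\le0$, then $\xi f$ is convex. Suppose that $\alpha>0$. By (9),
$$\alpha\le\frac{\beta s_k}4+\frac1{r_{k+1}}\qquad\text{for all }k,$$
so $\beta>0$. Let $k$ be the least index with $\beta s_k\ge2\alpha$. If $k>1$, the inequality with index $k-1$ gives $\alpha r_k\le2$. This also holds if $k=1$.

With $\varepsilon=(-1)^k$, the function
$$h(t)=\beta p(t)-2\alpha(\varepsilon t-r_k)_++\alpha\varepsilon t$$
is convex, because $\beta s_k\ge2\alpha$. Since $\xi f(t)=\beta p(t)-2\alpha(\varepsilon t)_++\alpha\varepsilon t$, we have
$$0\le h-\xi f\le2\alpha r_k\le4.$$
Thus every $\xi f$, $\xi\in B$, satisfies Jensen's inequality with error $4$, as claimed.

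*The function $f$ has no affine minorant.* Suppose that $tA+b\preceq f(t)$ on $R$, and choose $N\ge0$ with $b\succeq-Ne$. For $\varepsilon=\pm1$ and $t>0$,
$$w-\varepsilon A+\frac{p(\varepsilon t)}{t}u+\frac Nte\in C.\tag{11}$$
Letting $t\to\infty$ shows that $w\pm A\in T$. By Lemma 4.3, $v=w-\varepsilon A$ lies in $Z$ for one of the two signs.

Choose $k\ge\max(N,\|v\|)$ with $(-1)^k=\varepsilon$, and take $t=r_{k+2}$. All terms of $p(\varepsilon t)$ with index greater than $k$ vanish, so $p(\varepsilon t)\le(s_1+\dots+s_k)t$. Then (11) contradicts (10). ∎

## 5. Absence of a duality gap

We finish with the vector optimization problem of [1, Section 5]. Let $K\subseteq R^p$ be a closed convex pointed cone. Let $F:R^n\rightrightarrows R^m$ and $\Gamma:R^n\rightrightarrows R^p$, and let $X\subseteq\operatorname{dom}F\cap\operatorname{dom}\Gamma$. The primal problem is to minimize $F$ over
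$$X_0=\{x\in X:\Gamma(x)\cap-K\ne\emptyset\}.$$
Put $\Phi(x,b)=F(x)$ if $x\in X$ and $\Gamma(x)\cap-(K+b)\ne\emptyset$, and $\Phi(x,b)=\emptyset$ otherwise. The set of feasible values of the conjugate dual problem is
$$\mathcal V=\bigcup_A-\Phi^*(0,A),$$
where $A$ runs over the linear maps $R^p\to R^m$. Weak duality [1, Theorem 5.1] says that $\mathcal V\subseteq\operatorname{Lb}F(X_0)$. Under the following assumptions these two sets have the same upper bounds, whatever the cone $C$.

**Theorem 5.1.** *Let $X$ be convex, let $F$ be $C$-convex, and let $\Gamma$ be $K$-convex. Suppose that $\Gamma(X)+K$ contains no line, that $0\in\operatorname{ri}(\Gamma(X)+K)$, and that $F(X_0)$ is bounded below. Then $\mathcal V\ne\emptyset$ and*
$$\operatorname{Sup}\mathcal V=\operatorname{Sup}\operatorname{Inf}F(X_0).$$
*In particular, if $\operatorname{IInf}F(X_0)$ exists, it equals $\operatorname{ISup}\mathcal V$.*

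*Proof.* The map $W(b)=\bigcup_x\Phi(x,b)$ is convex, with $\operatorname{dom}W=-(\Gamma(X)+K)$ and $W(0)=F(X_0)$. By hypothesis, $W$ is proper and its domain contains no line. It is therefore regular by Theorem 3.7 i).

Since $W^*(A)=\Phi^*(0,A)$, we have $\mathcal V\neq\emptyset$ and $W^{**}(0)=\operatorname{Sup}\mathcal V$. Regularity at $0\in\operatorname{ri}(\operatorname{dom}W)$ gives the formula. The last assertion follows from (1). ∎

The condition that $\Gamma(X)+K$ contain no line holds, for example, when $\Gamma(X)$ is bounded.
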